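# On the avoidance of saddle points by a regularized Jacobi algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper we ask whether the regularized Jacobi algorithm with $m$ agents avoids strict saddle points. The objective is the sum of a $C^2$ function with $L$-Lipschitz gradient and convex $C^2$ local terms, and all regularization weights exceed $L/2$. We show that a common weight $c$ guarantees avoidance from almost every starting point, for all such problems, if and only if $c>\sqrt{m-1}\,L/2$. Choosing this weight at random does not remove the dependence on $m$. For $m\ge3$ and any $\bar c<(m-1)L/(2\sqrt m)$, there is a single infinitely differentiable objective on which every common weight up to $\bar c$ leads from an open set to a strict saddle. In contrast, if each coordinate has its own weight, then for each problem almost every choice of weights gives avoidance, whatever the number of agents.**

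***Index Terms*—Decentralized optimization, Jacobi algorithm, nonconvex optimization, strict saddle points.**

## I. Introduction

In this paper we study a group of $m$ agents who minimize a shared objective by updating their own variables simultaneously. In the regularized Jacobi algorithm, each agent freezes the variables of the others and minimizes the objective plus a quadratic penalty, with weight $c$, on its own displacement. The method goes back to [1]; see [2] for background. A larger weight means shorter steps, so it matters how large the weight has to be.

For a convex coupling function with $L$-Lipschitz gradient, the authors in [3] obtained convergence in value with a weight of order $\sqrt m\,L$. Banjac, Margellos and Goulart [4] sharpened the underlying Lipschitz estimate from $\sqrt m\,L$ to $\sqrt{m-1}\,L$. Under a growth condition, they proved convergence of the iterates when

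$$c>\frac{m-1}{2m-1}\sqrt{m-1}\,L. \tag{1}$$

Their analysis rests on the Kurdyka–Łojasiewicz (KL) property, which also applies to nonconvex problems [5]. There it yields convergence to a critical point, which may be a saddle.

Several related methods are known to avoid strict saddles from almost every starting point. The authors in [6] established this for gradient descent, the proximal point method and cyclic block gradient descent. Proximal methods of Gauss–Seidel type are treated in [7], [8]. A Gauss–Seidel sweep is a composition of single-block updates, so its invertibility requires no weight that grows with $m$. For gradient descent, avoidance even holds for almost every step size [9]. We are not aware of corresponding results for the regularized Jacobi algorithm.

The factor $\sqrt{m-1}$ is not needed for convergence, as a standard argument recalled in Section IV shows. It is then natural to ask whether the constant $\sqrt{m-1}\,L$ of [4] governs any property of the algorithm. We show that, for $C^2$ objectives, it is the exact threshold that $2c$ must exceed to guarantee saddle avoidance.

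We also show that, unlike for gradient descent, failure is not confined to exceptional parameter values. One objective can defeat every common weight from $L/2$ almost up to the threshold. The cause is that the weight is shared. If the coordinates have independently drawn weights above $L/2$, then avoidance holds with probability one for any number of agents.

Section II describes the algorithm and states the main results. Section III proves the results for a common weight, and Section IV treats individual weights. Section V concludes the paper, and the Appendix proves an auxiliary lemma.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the all-ones vector. For $x=(x^1,\dots,x^m)$, the vector $(z^i,x^{-i})$ is $x$ with its $i$-th block replaced by $z^i$. The blocks of the gradient and Hessian are denoted by $\nabla_i$ and $\nabla^2_{ij}$. *Smooth* means infinitely differentiable. The terms *null* and *almost every* refer to Lebesgue measure.

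## II. Problem description and main results

### A. Regularized Jacobi algorithm

Fix $L>0$, $m\ge2$ and block sizes $n_1,\dots,n_m\ge1$ with sum $n$. We consider the problem

$$\min_{x\in\mathbb R^n}\ h(x):=f(x)+g(x),\qquad g(x):=\sum_{i=1}^m g_i(x^i). \tag{$\mathcal P$}$$

*Assumption 1:*

a) The function $f$ is $C^2$, and $\|\nabla^2f(x)\|\le L$ for all $x$.

b) Each $g_i:\mathbb R^{n_i}\to\mathbb R$ is convex and $C^2$.

Agent $i$ uses a diagonal weight matrix $C_i$. We call $C=\operatorname{diag}(C_1,\dots,C_m)$ *admissible* if all its diagonal entries exceed $L/2$, and we identify such matrices with points of $(L/2,\infty)^n$. The algorithm of [3], [4] is the case of a *common weight*, $C=cI$.

**Algorithm 1** Regularized Jacobi algorithm

1. Choose $x_0\in\mathbb R^n$.
2. For $k=0,1,\dots$, every agent $i$ computes in parallel
$$x_{k+1}^i=\operatorname*{argmin}_{z^i}\big\{f(z^i,x_k^{-i})+g_i(z^i)+(z^i-x_k^i)^TC_i(z^i-x_k^i)\big\}.$$

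For admissible $C$ the local problems are strongly convex, so the algorithm has the form $x_{k+1}=T(x_k)$. We have $z=T(x)$ if and only if

$$\nabla_ih(y_i)=2C_i(x^i-z^i),\qquad y_i:=(z^i,x^{-i}),\qquad i=1,\dots,m. \tag{2}$$

We call $y_i$ the *query point* of agent $i$. By the implicit function theorem, $T$ is $C^1$ jointly in $(x,C)$, and its Jacobian in $x$ is

$$T'(x)=(2C+D)^{-1}(2C-Z). \tag{3}$$

Here $D$ is block diagonal with blocks $\nabla^2_{ii}h(y_i)$, and $2C+D\succ0$. The matrix $Z$ has blocks $Z_{ii}=0$ and $Z_{ij}=\nabla^2_{ij}f(y_i)$ for $j\ne i$.

Two features of $Z$ drive our results. Its block rows come from Hessians at different points, so its eigenvalues can be much larger than $L$. These points also move when the weights change.

### B. Statement of the main results

*Definition 1 (Saddle avoidance):* A point $\bar x$ is a *strict saddle* if $\nabla h(\bar x)=0$ and $\nabla^2h(\bar x)$ has a negative eigenvalue. Algorithm 1 *avoids strict saddles* if the set of $x_0$ from which it converges to a strict saddle is null.

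*Theorem 1:* For a common weight $c>L/2$, the following are equivalent:

1) $c>\frac12\sqrt{m-1}\,L$.
2) For every problem satisfying Assumption 1, $T$ is a $C^1$ diffeomorphism of $\mathbb R^n$.
3) For every problem satisfying Assumption 1, Algorithm 1 avoids strict saddles.

The counterexample behind Theorem 1 is tailored to one value of $c$. One might therefore expect a randomly chosen weight to succeed. For gradient descent with step size $t$ this is so, because $\det(I-t\nabla^2f(x))$ is a nonzero polynomial in $t$. For the Jacobi algorithm it is false.

*Theorem 2:* Let $m\ge3$ and

$$\frac L2<\bar c<\frac{m-1}{2\sqrt m}\,L. \tag{4}$$

There exist a smooth coercive $f$ with $\|\nabla^2f\|\le L$, finitely many open intervals $J_l$ covering $[L/2,\bar c]$, and nonempty open sets $U_l\subset\mathbb R^n$ with the following property. Take $g=0$, and let iteration $k$ use any common weight $c_k\in(L/2,\bar c]$. If $c_0\in J_l$ and $x_0\in U_l$, then the iterates converge to a strict saddle.

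In particular, avoidance fails on this one problem for every constant weight $c\in(L/2,\bar c]$.

Suppose that $x_0$ has an everywhere positive density. Then any random schedule of common weights in $(L/2,\bar c]$, drawn independently of $x_0$, fails with probability at least $\min_l\Pr(x_0\in U_l)>0$. The upper limit in (4) is $\sqrt{1-1/m}$ times the threshold of Theorem 1. It exceeds the right-hand side of (1), since $4m(m-1)<(2m-1)^2$.

The dependence on $m$ disappears once the weights are allowed to differ.

*Theorem 3:* For every problem satisfying Assumption 1, Algorithm 1 avoids strict saddles for almost every $C\in(L/2,\infty)^n$.

For example, it suffices to draw each diagonal entry once, independently and uniformly from $[L,1.01L]$. This needs no communication between agents. When the agents have scalar variables, it amounts to one private weight per agent.

## III. Proof of the results for a common weight

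### A. Sufficiency of the threshold

We first reduce avoidance to a statement about (3). This reduction is known from [6], [9]. We include the usual cone argument for completeness.

*Lemma 1:* Let Assumption 1 hold and let $C$ be admissible. If $\det(2C-Z)\ne0$ for almost every $x$, then Algorithm 1 avoids strict saddles.

*Proof:* Outside a closed null set, $T$ is a local $C^1$ diffeomorphism. Hence preimages of null sets under $T$ are null.

A strict saddle $\bar x$ is a fixed point, and all its query points equal $\bar x$. With $B=2C+D$, equation (3) gives

$$A:=T'(\bar x)=I-B^{-1}\nabla^2h(\bar x).$$

In this proof we use the inner product $u^TBv$ and its norm. The map $A$ is then self-adjoint and has an eigenvalue greater than one. Let $E_+\neq\{0\}$ be the sum of the eigenspaces whose eigenvalues have modulus greater than one, and let $E_0=E_+^\perp$. Choose $\eta>0$ such that $\|Av\|\ge(1+5\eta)\|v\|$ on $E_+$. Choose a closed ball $V$ about $\bar x$ on which $x\mapsto T(x)-Ax$ is $\eta$-Lipschitz.

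Let $v_k=v_k^++v_k^0$ be the difference of two orbits that remain in $V$, decomposed along $E_+\oplus E_0$. If $\|v_k^0\|\le\|v_k^+\|$, then

$$\|v_{k+1}^+\|\ge(1+3\eta)\|v_k^+\|,\qquad \|v_{k+1}^0\|\le(1+2\eta)\|v_k^+\|.$$

The condition therefore persists, and boundedness forces $v_k=0$. Thus the closed set $V_\infty$ of points whose orbits remain in $V$ meets each translate of $E_+$ at most once. By Fubini's theorem it is null.

The interiors of countably many such balls cover all strict saddles. An orbit converging to a strict saddle eventually enters one of the corresponding sets $V_\infty$. Its starting point therefore lies in a countable union of null sets $T^{-k}(V_\infty)$. ∎

*Proposition 1:* Statement 1) of Theorem 1 implies statements 2) and 3).

*Proof:* As in [4, Lemma 1],

$$\|Zv\|^2\le L^2\sum_{i=1}^m\|v^{-i}\|^2=(m-1)L^2\|v\|^2.$$

Hence $2cI-Z$ is invertible everywhere, and Lemma 1 gives 3). By the same estimate, for each fixed $z$ the map

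$$x\mapsto z+\frac1{2c}\big(\nabla_ih(z^i,x^{-i})\big)_{i=1}^m$$

is a contraction. By (2), its fixed points are exactly the solutions of $T(x)=z$. Thus $T$ is bijective with invertible Jacobian, which gives 2). ∎

For $m=2$ every admissible common weight satisfies 1), so Theorem 1 is proved in that case. In the constructions below we take $m\ge3$ and $g=0$.

### B. A base problem

We make two simplifications.

First, it suffices to treat $n_i=1$. For larger blocks, apply the construction to the first coordinate of each block, and add $L/2$ times the squared norm of the remaining coordinates. These coordinates decouple and are multiplied by $2c_k/(2c_k+L)$ at iteration $k$, so they tend to zero.

Second, it suffices to construct a compactly supported $f$. We can then add a smooth coercive function, with Hessian norm at most $L$, that vanishes on a large ball containing the support and the query points of the constructed runs. By (2), those runs are unchanged.

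Let $s(x)=\sum_ix^i$ and $\Pi=\{x\mid s(x)=0\}$. Fix a smooth compactly supported function $\beta$ equal to one on the unit ball, and set

$$f_0(x)=\varepsilon\,\beta(x)\Big(\frac12\|x\|^2-\frac{s(x)^2}{m}\Big).$$

Here $\varepsilon\in(0,L)$ is small enough that $\|\nabla^2f_0\|<L$ everywhere. The origin is a strict saddle, with Hessian eigenvalue $-\varepsilon$ along $\mathbf 1$ and $\varepsilon$ on $\Pi$. For $c\ge L/2$ define

$$\kappa(c)=\frac{\varepsilon}{2c+\varepsilon(1-2/m)}\in(0,1),\qquad Y_i(x,c)=x-\kappa(c)x^ie_i.$$

For $x\in\Pi$ with $\|x\|<1$, the point $Y_i(x,c)$ lies in the unit ball and

$$\nabla_if_0(Y_i(x,c))=\varepsilon\big(1-\kappa(c)(1-2/m)\big)x^i=2c\,\kappa(c)\,x^i. \tag{5}$$

Thus a Jacobi step for $f_0$ maps $x$ to $(1-\kappa(c))x$, with query points $Y_i(x,c)$.

Fix $a\in\Pi$ with $\|a\|<1$ and with distinct nonzero entries. Given $\bar c>L/2$ and a nominal weight $\hat c\in[L/2,\bar c]$, put

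$$\hat\kappa=\kappa(\hat c),\qquad \hat z=(1-\hat\kappa)a,\qquad p_i=Y_i(a,\hat c),\qquad \xi_i=2\hat c\hat\kappa a^i.$$

The points $p_i$ are distinct. The numbers $\xi_i=\nabla_if_0(p_i)$ are distinct and sum to zero. We denote the first-order Taylor polynomial of $f_0$ at $p_i$ by $\ell_i$.

We will modify $f_0$ near the points $p_i$ so that the first step maps an open set into $\Pi$. The next lemma shows that later steps are unaffected.

*Lemma 2:* Let $f$ satisfy Assumption 1 and differ from $f_0$ only in sufficiently small balls about $p_1,\dots,p_m$. Then the origin is a strict saddle of $f$. From every $z\in\Pi$ sufficiently close to $\hat z$, the iterates converge to the origin for any sequence of common weights in $(L/2,\bar c]$.

*Proof:* Consider the compact set

$$\mathcal K=\{Y_j(\lambda a,c)\mid 0\le\lambda\le1-\kappa(\bar c),\ L/2\le c\le\bar c,\ 1\le j\le m\}.$$

It contains the origin. It contains no $p_i$, because in a coordinate $r\notin\{i,j\}$ the points $p_i$ and $Y_j(\lambda a,c)$ have the different entries $a^r$ and $\lambda a^r$. If the balls are small, then $f=f_0$ on a neighborhood of $\mathcal K$.

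Each map $Y_j(\cdot,c)$ is linear with norm at most one, and $\hat\kappa\ge\kappa(\bar c)$. Hence, for $\lambda\in[0,1]$ and $c\in[L/2,\bar c]$, the point $Y_j(\lambda z,c)$ is within $\|z-\hat z\|$ of $\mathcal K$. For $z$ close to $\hat z$, equation (5) therefore holds at $x=\lambda z$ with $f$ in place of $f_0$. By (2), iteration $k$ multiplies the iterate by $1-\kappa(c_k)\le1-\kappa(\bar c)<1$. ∎

The modifications are made using the following lemma, which is proved in the Appendix.

*Lemma 3:* Let $F$ be smooth, with $\|\nabla^2F\|\le L$ everywhere and $\|\nabla^2F(p)\|<L$. Let $\psi$ be smooth near $p$, with the same value and gradient as $F$ at $p$. Suppose that either

a) $\|\nabla^2\psi(p)\|<L$, or

b) $\psi$ is quadratic and $\|\nabla^2\psi\|\le L$.

Then $F$ can be modified inside an arbitrarily small ball about $p$ so that it equals $\psi$ near $p$, remains smooth, and still satisfies $\|\nabla^2F\|\le L$.

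### C. Necessity of the threshold

*Proposition 2:* If $L/2<c\le\frac12\sqrt{m-1}\,L$, then statements 2) and 3) of Theorem 1 are false.

*Proof:* Take $\hat c=\bar c=c$ and

$$\psi_i(y)=\ell_i(y)+\frac{2c}{m-1}\,(y^i-\hat z^i)\sum_{j\ne i}(y^j-a^j).$$

This quadratic agrees with $f_0$ to first order at $p_i$. Its Hessian has norm $2c/\sqrt{m-1}\le L$. Applying Lemma 3b) in small disjoint balls gives a function $f$ that equals $\psi_i$ near $p_i$ for every $i$.

For $x$ near $a$, define

$$z^i=x^i-\hat\kappa a^i-\frac1{m-1}\sum_{j\ne i}(x^j-a^j).$$

The point $(z^i,x^{-i})$ is near $p_i$, and $\nabla_i\psi_i(z^i,x^{-i})=2c(x^i-z^i)$. Hence $z=T(x)$ by (2). Moreover,

$$s(z)=s(x)-\hat\kappa s(a)-s(x-a)=0.$$

Thus $T$ maps a neighborhood of $a$ into $\Pi$, so it is not a diffeomorphism. Since $T(a)=\hat z$, Lemma 2 shows that all starting points near $a$ lead to a strict saddle. ∎

Propositions 1 and 2 prove Theorem 1.

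### D. Failure on an interval of weights

For Theorem 2, the displacements $x^i-z^i$ must sum to $s(x)$ for all $x$ and $c$ in an open set. We arrange that the agents, each solving its own problem, compute the $m$ different roots of one polynomial. The required sum can then be read from its coefficients. This use of a sum of roots is classical and underlies Boole's identity for rational maps [10].

*Proposition 3:* Let $\bar c$ satisfy (4) and let $\hat c\in[L/2,\bar c]$. There is a smooth $f$ as in Lemma 2 such that $T(x)\in\Pi$ for all $x$ near $a$ and all admissible common weights $c$ near $\hat c$. Moreover, $T(x)\to\hat z$ as $(x,c)\to(a,\hat c)$.

*Proof:* Set $\hat t=1/(2\hat c)$ and define

$$P(\zeta)=\prod_{i=1}^m(\zeta-\xi_i),\qquad R(\zeta)=\hat t\Big(\frac{mP(\zeta)}{P'(\zeta)}-\zeta\Big).$$

The roots of $P$ are simple, so $R$ is smooth near each $\xi_i$, with

$$R(\xi_i)=-\hat t\xi_i=s(p_i),\qquad R'(\xi_i)=\hat t(m-1).$$

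Let $\varphi_i$ be the local inverse of $R$ with $\varphi_i(s(p_i))=\xi_i$. Its derivative at $s(p_i)$ is $\delta:=2\hat c/(m-1)$. Near $p_i$ define

$$\psi_i(y)=\ell_i(y)+\int_{s(p_i)}^{s(y)}(\varphi_i(r)-\xi_i)\,dr-\frac{\delta m}{2(m-1)}\Big(\sum_{j\ne i}(y^j-a^j)\Big)^2.$$

This function agrees with $f_0$ to first order at $p_i$, and

$$\nabla_i\psi_i(y)=\varphi_i(s(y)). \tag{6}$$

With $w=(\mathbf 1-e_i)/\sqrt{m-1}$, its Hessian at $p_i$ is $\delta(\mathbf 1\mathbf 1^T-m\,ww^T)$. This matrix vanishes on $\{e_i,w\}^\perp$, and in the orthonormal pair $(e_i,w)$ it equals

$$\delta\begin{bmatrix}1&\sqrt{m-1}\\ \sqrt{m-1}&-1\end{bmatrix}.$$

Its norm is $\delta\sqrt m$, which is less than $L$ by (4). Lemma 3a) therefore gives a function $f$, as in Lemma 2, that equals $\psi_i$ near $p_i$ for every $i$.

Now let $(x,c)$ be near $(a,\hat c)$, and write $t=1/(2c)$ and $\sigma=s(x)$. Consider the polynomial

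$$Q(\zeta)=P'(\zeta)\big(R(\zeta)+t\zeta-\sigma\big)=\hat t\,mP(\zeta)+\big((t-\hat t)\zeta-\sigma\big)P'(\zeta).$$

At $(\sigma,t)=(0,\hat t)$ it has the $m$ simple real roots $\xi_i$. For nearby parameters it therefore has real roots $\zeta_i$ close to $\xi_i$, and these satisfy

$$R(\zeta_i)=\sigma-t\zeta_i. \tag{7}$$

Since $\sum_i\xi_i=0$, the polynomial $P$ has no term of degree $m-1$. Consequently $Q(\zeta)=mt\,\zeta^m-m\sigma\,\zeta^{m-1}+\cdots$, and

$$\sum_{i=1}^m\zeta_i=\frac\sigma t. \tag{8}$$

Set $z^i=x^i-t\zeta_i$. The point $y_i=(z^i,x^{-i})$ is near $p_i$, and $s(y_i)=\sigma-t\zeta_i$. By (6) and (7),

$$\nabla_if(y_i)=\varphi_i(R(\zeta_i))=\zeta_i=2c(x^i-z^i).$$

Hence $z=T(x)$. Equation (8) gives $s(z)=\sigma-t\sum_i\zeta_i=0$. Finally, $z^i\to a^i-\hat t\xi_i=\hat z^i$ as $(x,c)\to(a,\hat c)$. ∎

*Proof of Theorem 2:* For each $\hat c\in[L/2,\bar c]$, Proposition 3 and Lemma 2 provide a compactly supported function, an open interval about $\hat c$, and a neighborhood of $a$ with the required convergence property. The query points of these runs lie in the open unit ball.

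Select finitely many of the intervals that cover $[L/2,\bar c]$. Translate the corresponding functions and neighborhoods so far apart that the supports, together with the translated unit balls, lie in disjoint balls. The sum of the translated functions has Hessian norm at most $L$. By (2), it generates the translates of the same runs. The two simplifications in Section III-B complete the proof. ∎

*Remark 1:* For $c>L$, such examples cannot be real analytic. Indeed, $\|Z\|\le2L$ at a critical point. If $h$ is analytic and has a critical point, then $\det(2cI-Z)$ is a nonzero analytic function, and Lemma 1 applies. However, convolving our examples with a narrow Gaussian gives analytic functions with the same bound $L$ and uniformly close gradients. For a fixed admissible weight, their iterates follow the runs above to any given accuracy for any prescribed number of iterations.

## IV. Analysis of individual weights

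Changing the weights of one agent moves only that agent's query point. Its block row of $Z$ is a function of its new decision $v$, whereas the other block rows see only its old decision $u$. The following lemma shows that this separation rules out singularity on a set of positive measure. No regularity beyond measurability is needed.

*Lemma 4:* Let $A:\mathbb R^b\to\mathbb R^{b\times N}$ and $B:\mathbb R^b\to\mathbb R^{N\times b}$ be Borel measurable. Then

$$K(u,v):=\det\big(I-\operatorname{diag}(u-v)A(v)B(u)\big)\ne0$$

for almost every $(u,v)\in\mathbb R^b\times\mathbb R^b$.

*Proof:* Expanding the determinant gives

$$K(u,v)=1+\sum_{l=1}^q(u_{j_l}-v_{j_l})\,\beta_l(u)\,\alpha_l(v)$$

for some indices $j_l$ and Borel functions $\alpha_l,\beta_l$. Thus $K(u,v)=F(u)^TG(v)$, where

$$F=\big(1,\ (u_{j_l}\beta_l)_l,\ (\beta_l)_l\big),\qquad G=\big(1,\ (\alpha_l)_l,\ (-v_{j_l}\alpha_l)_l\big). \tag{9}$$

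Suppose that $K$ vanishes on a set of positive measure.

We first show that $K$ vanishes on a product of sets of positive measure. Let $\mathcal U_0$ consist of those $u$ for which $K(u,\cdot)$ vanishes on a set of positive measure. By Fubini's theorem, $\mathcal U_0$ has positive measure. Choose a subspace $E\subseteq\mathbb R^{2q+1}$ of least dimension such that $\mathcal U=\mathcal U_0\cap F^{-1}(E)$ has positive measure.

Let $\mathcal V$ consist of those $v$ for which $K(\cdot,v)$ vanishes on a subset of $\mathcal U$ of positive measure. Since $\mathcal U\subseteq\mathcal U_0$, the set $\mathcal V$ also has positive measure. For $v\in\mathcal V$, the set $\mathcal U_0\cap F^{-1}(E\cap G(v)^\perp)$ has positive measure, so minimality gives $G(v)\perp E$. We conclude that

$$F(\mathcal U)\subseteq E,\qquad G(\mathcal V)\subseteq E^\perp. \tag{10}$$

Let $\mathbb F=\mathbb R(X_1,\dots,X_b)$ be the field of rational functions. A nonzero polynomial vanishes only on a null set. Hence the real measurable functions on $\mathcal U$, modulo equality almost everywhere, form a vector space over $\mathbb F$, with $X_j$ acting as multiplication by the $j$-th coordinate. The same holds on $\mathcal V$. The constant function $1$ is nonzero in both spaces. We may therefore choose $\mathbb F$-linear functionals $\mu$ and $\nu$ on these spaces with $\mu(1)=\nu(1)=1$.

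Apply these functionals componentwise. By (10), $\mu(F)$ is an $\mathbb F$-linear combination of vectors in $E$, and $\nu(G)$ is one of vectors in $E^\perp$. Hence $\mu(F)^T\nu(G)=0$. On the other hand, (9) gives

$$\mu(F)^T\nu(G)=1+\sum_{l=1}^q(X_{j_l}-X_{j_l})\,\mu(\beta_l)\,\nu(\alpha_l)=1,$$

which is a contradiction. ∎

*Proposition 4:* Under Assumption 1, $\det(2C-Z)\ne0$ for almost every $(x,C)\in\mathbb R^n\times(L/2,\infty)^n$.

*Proof:* Let $M_i$ be the principal submatrix of $2C-Z$ formed by the first $i$ blocks. We show by induction that $M_i$ is invertible almost everywhere. This is clear for $M_1=2C_1$. Wherever $M_{i-1}$ is invertible,

$$\det M_i=\det M_{i-1}\,\det\big(2C_i-Z_{i,<i}M_{i-1}^{-1}Z_{<i,i}\big),$$

where $<i$ refers to the first $i-1$ blocks.

Fix $x^{-i}$ and all $C_j$ with $j\ne i$. Write

$$u=x^i,\qquad v=z^i,\qquad 2C_i=\Gamma=\operatorname{diag}(\gamma),\qquad \phi(v)=\nabla_ih(v,x^{-i}).$$

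By (2), $v$ is the unique solution of

$$\phi(v)=\Gamma(u-v). \tag{11}$$

The matrix $Z_{i,<i}$ is a continuous function $A(v)$ of $v$ alone. The other agents' query points do not depend on $C_i$. Hence $M_{i-1}^{-1}Z_{<i,i}$ is a Borel function $B(u)$ of $u$ alone, which we set to zero where $M_{i-1}$ is singular. By Fubini's theorem, it suffices to prove that

$$\det\big(\Gamma-A(v)B(u)\big)\ne0\quad\text{for almost every }(u,\gamma). \tag{12}$$

Partition the pairs $(u,\gamma)$ into finitely many Borel sets $\Omega_S$, according to the set $S=\{j\mid v_j\ne u_j\}$. By (11), changing $\gamma_j$ for $j\notin S$ affects neither $v$ nor membership of $\Omega_S$. On $\Omega_S$, the determinant in (12) is thus a polynomial in these $\gamma_j$. The coefficient of their product is the principal minor $\Delta_S$ indexed by $S$, with $\Delta_\emptyset=1$. It is therefore enough to show that $\Delta_S\ne0$ almost everywhere on $\Omega_S$ when $S\ne\emptyset$.

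Fix the coordinates $u_j=v_j$ for $j\notin S$. On $\Omega_S$ we have

$$\gamma_j=\frac{\phi_j(v)}{u_j-v_j},\qquad \phi_j(v)\ne0,\qquad j\in S. \tag{13}$$

Dividing row $j$ by $\gamma_j$ shows that $\Delta_S=0$ is equivalent to

$$\det\big(I-\operatorname{diag}(u_S-v_S)\tilde A(v_S)\tilde B(u_S)\big)=0.$$

Here $\tilde B$ consists of the columns of $B$ indexed by $S$. For $j\in S$, row $j$ of $\tilde A$ is row $j$ of $A$ divided by $\phi_j$, and is set to zero where $\phi_j=0$.

By Lemma 4, for almost every $u_S$ this equation confines $v_S$ to a null set. The map $v_S\mapsto\gamma_S$ in (13) is $C^1$ on the open set where its denominators are nonzero, so it maps null sets to null sets. Hence the corresponding values of $\gamma_S$ form a null set. This proves (12) and completes the induction. ∎

By Proposition 4 and Fubini's theorem, the hypothesis of Lemma 1 holds for almost every admissible $C$. This proves Theorem 3.

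We finally combine avoidance with convergence. We use the following consequence of [5, Thm. 2.9]. Suppose that $h$ is $C^1$ and has the KL property at every point, as is the case when it is semi-algebraic. Suppose also that a bounded sequence satisfies, for some $\theta_1,\theta_2>0$ and all $k$,

$$h(x_{k+1})\le h(x_k)-\theta_1\|x_{k+1}-x_k\|^2,\qquad \|\nabla h(x_{k+1})\|\le\theta_2\|x_{k+1}-x_k\|. \tag{14}$$

Then the sequence converges to a critical point.

*Corollary 1:* Let Assumption 1 hold, and let $h$ be coercive and have the KL property at every point. For every $C\in(3L/4,\infty)^n$ and every $x_0$, Algorithm 1 converges to a critical point $\bar x$. For almost every such pair $(C,x_0)$, the limit satisfies $\nabla^2h(\bar x)\succeq0$.

*Proof:* Let $z=T(x)$ and $d=z-x$. Let $c_{\min}$ and $c_{\max}$ be the extreme diagonal entries of $C$. Since $\|\nabla_if(x)-\nabla_if(y_i)\|\le L\|d^i\|$, equation (2) gives

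$$\nabla f(x)+\nabla g(z)=-2Cd+r,\qquad \|r\|\le L\|d\|.$$

The descent lemma for $f$ and convexity of $g$ then yield

$$h(z)-h(x)\le\big(\nabla f(x)+\nabla g(z)\big)^Td+\frac L2\|d\|^2\le-\Big(2c_{\min}-\frac{3L}2\Big)\|d\|^2.$$

We also have $\|\nabla h(z)\|\le(2c_{\max}+2L)\|d\|$. Thus (14) holds, and coercivity bounds the iterates. This proves the first claim. The second follows from Theorem 3. ∎

## V. Conclusion

For problems satisfying Assumption 1, we showed that $\sqrt{m-1}\,L/2$ is the exact threshold above which a common weight guarantees that the regularized Jacobi algorithm avoids strict saddles. Randomizing a common weight can lower this threshold by at most the factor $\sqrt{1-1/m}$. With independent weights for the coordinates, the condition reduces to the bound $L/2$ that makes the local problems strongly convex.

We have not determined whether a whole interval of common weights can fail between the upper limit in (4) and the threshold. We also leave open whether one random scalar weight per agent suffices when the blocks are not scalar, and the case of nondifferentiable local terms.

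## Appendix

In this section we prove Lemma 3. We may assume that $p=0$.

*Case a).* We use a standard logarithmic cutoff. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-2]$ and to zero on $[-1,\infty)$. For small $\eta>0$ set $\chi(y)=\vartheta(\eta\ln\|y\|)$ and $\chi(0)=1$. This function is smooth, equals one near the origin, and vanishes for $\|y\|\ge e^{-1/\eta}$. It satisfies

$$\|\nabla\chi(y)\|=O(\eta/\|y\|),\qquad \|\nabla^2\chi(y)\|=O(\eta/\|y\|^2).$$

Since $\psi-F=O(\|y\|^2)$ and $\nabla(\psi-F)=O(\|y\|)$, we have, uniformly on the support of $\chi$,

$$\nabla^2\big(F+\chi(\psi-F)\big)=(1-\chi)\nabla^2F+\chi\nabla^2\psi+O(\eta).$$

Both Hessians on the right have norm less than $L$ at the origin. Hence $F+\chi(\psi-F)$ has the required properties for small $\eta$.

*Case b).* Applying case a) to the first-order Taylor polynomial of $F$, we may assume that $F$ is affine near the origin. In suitable orthonormal coordinates we then have $\psi-F=\frac12\sum_j\lambda_jy_j^2$ near the origin, with $|\lambda_j|\le L$.

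Choose a smooth even function $\alpha$ such that $|\alpha''|\le1$, $\alpha(t)=t^2/2$ for $|t|\le1$, and $\alpha$ is constant for $|t|\ge5$. For instance, let $\alpha'$ be an even mollification of the odd function that equals $\max\{0,\min\{t,4-t\}\}$ for $t\ge0$. Choose also a smooth compactly supported $\chi_0:\mathbb R\to[0,1]$ equal to one on $[-1,1]$. For $0<\eta<1/5$ define

$$q(y)=\sum_j\lambda_j\alpha(y_j),\qquad \chi(y)=\prod_j\chi_0(\eta y_j).$$

Both $q$ and $\nabla q$ are bounded, and $\|\nabla^2\chi\|\le M\eta^2$ for a constant $M$. The descent lemma, applied to the nonnegative function $1-\chi$, gives $\|\nabla\chi\|^2\le2M\eta^2(1-\chi)$.

At a given point $y$, split any vector as $v=v'+v''$, where $v'$ contains the coordinates with $|y_j|\le5$. The first and second derivatives of $q$ in the direction $v$ involve only $v'$, and those of $\chi$ involve only $v''$. Therefore

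$$\begin{aligned}|v^T\nabla^2(\chi q)v|&\le L\chi\|v'\|^2+O(\eta)\sqrt{1-\chi}\,\|v'\|\|v''\|+O(\eta^2)\|v''\|^2\\&\le L\|v'\|^2+O(\eta^2)\|v''\|^2,\end{aligned}$$

where the second step uses Young's inequality. For small $\eta$ this is at most $L\|v\|^2$, uniformly in $y$.

The rescaled function $r^2(\chi q)(y/r)$ satisfies the same Hessian bound and equals $\psi-F$ near the origin. For small $r>0$, it is supported in an arbitrarily small ball on which $F$ is affine. Adding it to $F$ completes the proof. ∎
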